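\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\tw}{\mathfrak{s}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Prioritized Inverse Kinematics of Generic Revolute Trees: Global Convergence, Local Optimality, Priority Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We determine the long-time behavior of prioritized inverse kinematics when tasks may conflict, targets may be out of reach, and the trajectory may cross or converge to singularities. The setting is continuous time, a spatial tree of revolute joints without joint limits, any number of point-position tasks with constant targets, and transposed or constantly damped Jacobians. For almost every choice of link geometry and targets, we prove two results. First, every Krasovskii solution of the classical null-space projection laws converges exponentially to a lexicographically critical configuration, for all positive gains. Second, replacing the projectors by explicit matrices that are polynomial in the Jacobian gives a smooth, strictly prioritized law. Its stable equilibria are exactly the local lexicographic minimizers of the task errors, and it converges to one of them from almost every initial configuration. We then show that the classical laws can lack this last property: a secondary task can hold the primary task at a saddle of its error from an open set of initial configurations, however small the secondary gain. This happens for an open set of spatial arms and targets, and for a planar three-link arm whose position and orientation targets can both be met.
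\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ranking} of tasks tells a robot what to give up when it cannot do everything. Prioritized inverse kinematics (PIK) enforces the ranking on velocities, by letting each task act only in the null space of the tasks above it \cite{Liegeois1977,Nakamura1987,Siciliano1991,Chiacchio1991,Chiaverini1997,Escande2014}. The user expects a corresponding property of positions: the robot should come to rest where the first error is locally least, the second is least subject to that, and so on. The difficulty is that the stacked Jacobian lacks full row rank at every such configuration with a nonzero error. An analysis that assumes full rank therefore omits every case in which the ranking decides the outcome.

Antonelli \cite{Antonelli2009} gave Lyapunov conditions for regulation away from singularities. Bouyarmane and Kheddar \cite{Bouyarmane2018} studied weighted approximations of the hierarchy. An and Lee \cite{An2019} proved that a law which always uses the whole available null space cannot in general be continuous, and established semistability of nonsingular exact solutions. Their convergence theorem shows that the feedback velocity of a task is square integrable if those of the higher tasks are integrable. To obtain integrability, and so pass to the next task, it assumes a lower bound on a singular value along the trajectory. They treated singular limits by a case analysis for a two-link arm, and later gave conditions that keep the trajectory nonsingular \cite{An2019b}. Pfeiffer \emph{et al.} \cite{Pfeiffer2023} and Garofalo \cite{Garofalo2024} designed hierarchical controllers that handle singularities numerically. We know of no earlier global convergence theorem for strict hierarchies of arbitrary depth that allows singular limits.

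Our main result, Theorem~\ref{thm:main}, gives such a theorem for spatial revolute trees with point-position tasks, for almost every geometry and almost every constant target. It covers the projection laws with transposed or constantly damped Jacobians. It also shows that a smooth variant of these laws finds a local lexicographic minimizer from almost every initial configuration.

Several ingredients have precedents. Birtea and Com\u{a}nescu \cite{Birtea2011} studied the smooth tensor obtained by multiplying a projector by a Gram determinant. That tensor vanishes at singularities, so it would switch off every task below an unreachable one. We avoid this by summing over subsets of joints. Borcea and Streinu \cite{Borcea2008} showed that one squared distance on a generic hinged chain is a Morse--Bott function; see also \cite{Denkowski2024} for planar spiders. Our genericity theorem concerns a whole hierarchy on a tree, in which each error is restricted to the critical manifold of the previous one. The use of center-stable manifolds to exclude saddles is standard \cite{Lee2016}. Undesired attracting equilibria are known for quadratic programs with barrier functions \cite{Reis2021}. There a hard constraint obstructs a relaxed objective, whereas in our examples the lower task obstructs the higher one.

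Section~\ref{sec:pre} lists notation and known facts, and Section~\ref{sec:pik} defines the laws. Section~\ref{sec:nd} introduces a second-order nondegeneracy condition for arbitrary smooth tasks, which permits loss of rank. Under this condition, Section~\ref{sec:conv} proves convergence of all trajectories and Section~\ref{sec:stab} characterizes the stable equilibria of smooth laws. Section~\ref{sec:trees} proves that the condition holds for almost every revolute tree and target. Section~\ref{sec:inv} gives a criterion under which a secondary task traps the primary task. Section~\ref{sec:ex} verifies it for two arms and shows that convergence can fail without nondegeneracy. Section~\ref{sec:end} concludes.

\section{Preliminary}
\label{sec:pre}

We write $\overline{a,b}=\{a,a+1,\dots,b\}$. The range and null space of a matrix are $\Ran(\cdot)$ and $\Nul(\cdot)$, and symmetric matrices are ordered as quadratic forms. The configuration space is the flat torus $Q=\T^n$, with distance $d$. Smooth means $C^\infty$. The components of a submanifold may have different dimensions. The letters $c$ and $C$ denote positive constants that may change from line to line. A function decays exponentially if it is at most $Ce^{-ct}$.

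We use Sard's theorem, the Morse lemma with parameters \cite[Appendix C.6]{Hormander1985}, and the following facts.

\emph{(F1)} Suppose that the critical set of a smooth function contains a submanifold through $x$ whose dimension is the nullity of the Hessian at $x$. Then the two sets coincide near $x$. Indeed, by the implicit function theorem the critical set lies locally in a submanifold of that dimension.

\emph{(F2)} Suppose that the zeros of a smooth vector field $u$ form a $k$-dimensional submanifold near $q^*$, and that $\mathsf{D}u(q^*)$ has $n-k$ eigenvalues with negative real part, counted with multiplicity. Then $q^*$ is Lyapunov stable \cite[Theorem 2.1]{Pruss2009}.

\emph{(F3)} Suppose that $u(q^*)=0$ and $\mathsf{D}u(q^*)$ has an eigenvalue with positive real part. Then $q^*$ has a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension \cite[Theorem III.7]{Shub1987}. In particular, $q^*$ is unstable.

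\emph{(F4)} Sets defined by first-order formulas in semialgebraic data are semialgebraic, and a semialgebraic null set has null closure. A semialgebraic map does not increase dimension, and it lowers dimension if all its nonempty fibers have positive dimension \cite{Bochnak1998}. Angles are represented here by their cosines and sines.

\section{Prioritized Inverse Kinematics}
\label{sec:pik}

The $a$-th task, $a\in\overline{1,l}$, consists of a smooth map $f_a:Q\to\R^{m_a}$ and a target $p_a\in\R^{m_a}$. A smaller index means a higher priority. The dimensions $m_a$ are unrestricted. Put
\begin{equation*}
e_a=p_a-f_a,\qquad V_a=\tfrac12\|e_a\|^2,\qquad J_a=\mathsf{D}f_a,
\end{equation*}
so that $\nabla V_a=-J_a^Te_a$. Let $J_{1:a}$ be the stack of $J_1,\dots,J_a$, and let $f$ and $p$ be the stacks of all $f_a$ and $p_a$. A configuration is a \emph{local lexicographic minimizer} if it minimizes $(V_1,\dots,V_l)$ in the lexicographic order over some neighborhood.

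A singular mechanism may have a group of joints that is not singular by itself. We single out the null motions of such groups. For $F\subset\overline{1,n}$, let $E_F$ be the projector onto the coordinates in $F$, and put
\begin{align*}
K_{a,F}(q)&=\Nul(J_{1:a}(q))\cap\Ran(E_F),\\
r_{a,F}&=\max_{q\in Q}\rank(J_{1:a}(q)E_F).
\end{align*}

\begin{definition}[Persistent Null Space]
$D_a(q)$ is the sum of the spaces $K_{a,F}(q)$ over all $F$ such that $\rank(J_{1:a}(q)E_F)=r_{a,F}$.
\end{definition}

Let $G_{a,F}=E_FJ_{1:a}^TJ_{1:a}E_F$. Let $\sigma_i(G)$ be the $i$-th elementary symmetric function of the eigenvalues of $G$, with $\sigma_0=1$. Define $\Pi_0=I$ and
\begin{equation}
\label{eq:Pi}
\Pi_a=\sum_{F}E_F\sum_{i=0}^{r_{a,F}}(-1)^i\sigma_{r_{a,F}-i}(G_{a,F})\,G_{a,F}^{\,i}.
\end{equation}
The entries of $\Pi_a$ are polynomials in those of $J_{1:a}$ and do not involve the targets.

\begin{lemma}
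\label{lem:Pi}
$\Pi_a(q)$ is symmetric and positive semidefinite, and its range is $D_a(q)$. In particular, $J_{1:a}\Pi_a=0$.
\end{lemma}
\begin{proof}
Fix $F$ and drop the subscripts. List the nonzero eigenvalues of $G(q)$ with multiplicity, and pad the list with zeros to get $\lambda_1,\dots,\lambda_r$. The inner sum in \eqref{eq:Pi} equals $\prod_{i=1}^r(\lambda_iI-G)$. This is $\lambda_1\cdots\lambda_r$ times the orthogonal projector onto $\Nul(G)=K_{a,F}\oplus\Nul(E_F)$. The term of $F$ is therefore a nonnegative multiple of the orthogonal projector onto $K_{a,F}$. The multiple is positive exactly when the rank at $q$ is $r$.
\end{proof}

\begin{definition}[Admissible Law]
\label{def:law}
Let $N_0,\dots,N_{l-1}$ be symmetric matrix functions on $Q$, possibly discontinuous, such that
\begin{equation}
\label{eq:adm}
c\Pi_a\le N_a\le CI,\qquad J_{1:a}N_a=0\ \text{ for }a\ge1.
\end{equation}
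An \emph{admissible law} is $u=u_1+\dots+u_l$, where
\begin{equation}
\label{eq:law}
u_a=N_{a-1}J_a^TL_a\Big(k_ae_a-\kappa J_a\sum_{b<a}u_b\Big).
\end{equation}
Here $k_a>0$, $\kappa\in\{0,1\}$, and either $L_a=I$ or $L_a=(J_aN_{a-1}J_a^T+\mu_a^2I)^{-1}$ with a constant $\mu_a>0$. The law is \emph{classical} if $N_0=I$ and each $N_a$ is the orthogonal projector $P_a$ onto $\Nul(J_{1:a})$. It is \emph{smooth} if all $N_a$ are smooth.
\end{definition}

Every admissible law is strictly prioritized: $J_bu_a=0$ for $b<a$, so $J_bu$ does not depend on the lower targets. The projectors $P_a$ satisfy \eqref{eq:adm} by Lemma~\ref{lem:Pi}. The classical laws include the solutions called $\boldsymbol\pi_1$, $\boldsymbol\pi_3$, and $\boldsymbol\pi_4$ in \cite{An2019}, with constant damping and without preconditioning.

The choice $N_a=\Pi_a$ gives a smooth law. So does
\begin{equation}
\label{eq:blend}
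N_a=\chi_aP_a+(1-\chi_a)\Pi_a,
\end{equation}
where $\chi_a:Q\to[0,1]$ is smooth and vanishes near the set on which $J_{1:a}$ has less than its maximal rank. A smooth law can thus agree with a classical one outside any prescribed neighborhood of the singularities. This is consistent with the nonsmoothness theorem of \cite{An2019}, because $D_a$ may be smaller than $\Nul(J_{1:a})$ at a singularity.

We will use another form of \eqref{eq:law}. With $N=N_{a-1}$, let $A_a=k_aN$ if $L_a=I$, and otherwise let
\begin{align*}
A_a&=k_aN^{1/2}(N^{1/2}J_a^TJ_aN^{1/2}+\mu_a^2I)^{-1}N^{1/2}\\
&=k_a(NJ_a^TJ_a+\mu_a^2I)^{-1}N.
\end{align*}
Then $k_aNJ_a^TL_a=A_aJ_a^T$. The matrix $A_a$ is symmetric, it is smooth wherever $N$ is, and
\begin{equation}
\label{eq:A}
\begin{gathered}
cN_{a-1}\le A_a\le CN_{a-1},\\
u_a=-A_a\Big(\nabla V_a+\frac{\kappa}{k_a}J_a^TJ_a\sum_{b<a}u_b\Big).
\end{gathered}
\end{equation}

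Let $U(q)$ be the convex hull of all limits of $u(q_i)$ with $q_i\to q$. A \emph{Krasovskii solution} is an absolutely continuous curve with $\dot q\in U(q)$ almost everywhere. Since $u$ is bounded, one exists on $[0,\infty)$ from every initial configuration \cite[\S7]{Filippov1988}. Every Carath\'eodory solution is a Krasovskii solution. For a smooth law the solution is unique and smooth.

\section{Nondegenerate Tasks}
\label{sec:nd}

\begin{definition}[Nondegeneracy]
\label{def:nd}
Put $M_0=Q$. Given the submanifold $M_{a-1}$, let $M_a$ be the critical set of $V_a|_{M_{a-1}}$. For $q\in M_a$, let $S_a(q)$ be the Hessian of this restriction, viewed as a symmetric operator on $T_qM_{a-1}$. Level $a$ is \emph{nondegenerate} if
\begin{equation}
\label{eq:nd}
\Nul(S_a(q))\subset D_a(q)\quad\text{for all }q\in M_a.
\end{equation}
We call $(f,p)$ \emph{nondegenerate} if levels $1,\dots,l$ are. The points of $M_l$ are then called \emph{lexicographically critical}.
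\end{definition}

The next lemma shows that each nondegenerate level produces a submanifold, so that the recursion can continue. Put $\phi_a=\langle\nabla V_a,\Pi_{a-1}\nabla V_a\rangle$.

\begin{lemma}
\label{lem:M}
Suppose that levels $1,\dots,a$ are nondegenerate.
\begin{enumerate}
\item The flow of any smooth vector field $X$ with $J_{1:a}X=0$ preserves $M_a$.
\item $M_a$ is a compact submanifold with $T_qM_a=\Nul(S_a(q))=D_a(q)$. The maps $f_1,\dots,f_a$ are constant on each of its finitely many components.
\item For all $q\in Q$,
\begin{equation}
\label{eq:eb1}
d(q,M_a)^2\le C\big(\phi_a(q)+d(q,M_{a-1})\big).
\end{equation}
Near a component of $M_a$ on which $V_a=v_a$,
\begin{equation}
\label{eq:eb2}
|V_a(q)-v_a|\le C\big(\phi_a(q)+d(q,M_{a-1})\big).
\end{equation}
\item A point $q^*$ is a local lexicographic minimizer of $(V_1,\dots,V_a)$ if and only if $q^*\in M_a$ and $S_b(q^*)\ge0$ for all $b\le a$.
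\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $a$.

1) The flow preserves $M_{a-1}$ and $V_a$. Hence it preserves the critical set of $V_a|_{M_{a-1}}$.

2) Let $q\in M_a$. Choose columns of $\Pi_a$ whose values at $q$ form a basis of $D_a(q)$. By 1), composing their flows gives a submanifold through $q$ that lies in $M_a$ and has tangent space $D_a(q)$. Thus $D_a(q)\subset\Nul(S_a(q))$, and equality follows from \eqref{eq:nd}. By (F1), this submanifold is $M_a$ near $q$. The set $M_a$ is closed, and $J_{1:a}$ annihilates its tangent spaces.

3) On the compact manifold $M_{a-1}$, the range of $\Pi_{a-1}$ is the tangent space. So $\phi_a$ is comparable there to the squared norm of the gradient of $V_a|_{M_{a-1}}$. By 2), the Hessian of this function is nonsingular in the directions normal to $M_a$. Taylor's formula and compactness give both inequalities for $q\in M_{a-1}$. For other $q$, compare with a nearest point of $M_{a-1}$ and use that $d(\cdot,M_a)^2$, $V_a$, and $\phi_a$ are Lipschitz.

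4) Each of the two conditions implies that $q^*\in M_{a-1}$ and $S_b(q^*)\ge0$ for $b<a$. Apply the Morse lemma with parameters to each $V_b|_{M_{b-1}}$, $b<a$. It shows that near $q^*$ the vector $(V_1,\dots,V_{a-1})$ is lexicographically at least its value at $q^*$, with equality exactly on $M_{a-1}$. The first condition therefore says that $q^*$ is a local minimizer of $V_a|_{M_{a-1}}$. By 2) and the same lemma, this means $q^*\in M_a$ and $S_a(q^*)\ge0$.
\end{proof}

\section{Task Convergence}
\label{sec:conv}

Only $V_1$ is guaranteed to be monotone along a trajectory. We control the disturbance that the higher tasks cause in $V_a$ by a weighted sum of their errors. The weights occur only in the proof, and they grow polynomially as the tolerance decreases.

\begin{lemma}
\label{lem:weights}
For every admissible law there are $c,C,s>0$ with the following property. For each $a\in\overline{1,l+1}$ and $\epsilon\in(0,1]$ there is a function $W=\sum_{b<a}w_bV_b$, with constants $w_b\in[0,C\epsilon^{-s}]$, such that for all $q\in Q$ and $v\in U(q)$,
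\begin{align}
\langle\nabla V_a,v\rangle+c\phi_a&\le\epsilon-\langle\nabla W,v\rangle&&\text{if }a\le l,\label{eq:w1}\\
\|v\|&\le\epsilon-\langle\nabla W,v\rangle&&\text{if }a=l+1.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
Let $\gamma_a=\langle\nabla V_a,N_{a-1}\nabla V_a\rangle^{1/2}$ and $\Gamma_a=\sum_{b\le a}\gamma_b$. Then $\gamma_a^2\ge c\phi_a$ by \eqref{eq:adm}. From \eqref{eq:A} we get $\|A_a\nabla V_a\|\le C\gamma_a$ and, inductively, $\|u_a\|\le C\Gamma_a$. Since $\langle\nabla V_a,u_b\rangle=0$ for $b>a$,
\begin{equation}
\label{eq:descent}
\langle\nabla V_a,u\rangle\le-c\gamma_a^2+C\Gamma_{a-1}.
\end{equation}

We claim that for each $a$ and $\epsilon$ there are nonnegative weights, polynomially bounded in $1/\epsilon$, with
\begin{equation}
\label{eq:Gamma}
\Gamma_a\le\epsilon-\sum_{b\le a}w_b\langle\nabla V_b,u\rangle\quad\text{on }Q.
\end{equation}
This is clear for $a=0$. The inequality $\gamma_a\le\epsilon/2+\gamma_a^2/(2\epsilon)$ and \eqref{eq:descent} give
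\begin{equation*}
\Gamma_a\le\frac{\epsilon}{2}-\frac{\langle\nabla V_a,u\rangle}{2c\epsilon}+\beta\Gamma_{a-1},\qquad\beta=1+\frac{C}{2c\epsilon}.
\end{equation*}
The claim for $a-1$ with tolerance $\epsilon/(2\beta)$ now gives the claim for $a$.

Insert \eqref{eq:Gamma} into \eqref{eq:descent} and into $\|u\|\le C\Gamma_l$, and rescale $\epsilon$. This proves \eqref{eq:w1} and \eqref{eq:w2} for $v=u(q)$. Each inequality defines a set that is closed in $(q,v)$ and convex in $v$, so both hold on $U(q)$.
\end{proof}

The discontinuous matrices $N_a$ do not appear in \eqref{eq:w1} or \eqref{eq:w2}. We therefore need no information on how a trajectory crosses singularities.

\begin{theorem}
\label{thm:conv}
Let $(f,p)$ be nondegenerate and $u$ admissible. Let $q:[0,\infty)\to Q$ be absolutely continuous with $d(\dot q(t),U(q(t)))\le\delta(t)$ almost everywhere. Assume that $\delta$ is bounded and measurable and that
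\begin{equation*}
\bar\delta(t)=\sup_{\tau\ge t}\int_\tau^{\tau+1}\delta\ \to0\quad\text{as }t\to\infty.
\end{equation*}
\begin{enumerate}
\item $q(t)$ approaches one component of $M_l$, and every $f_a(q(t))$ converges.
\item If $\bar\delta$ decays exponentially, then so does $\int_t^\infty\|\dot q\|$.
\end{enumerate}
In particular, every Krasovskii solution has finite length and converges exponentially to a point of $M_l$. The constants may depend on the solution.
\end{theorem}
\begin{proof}
The curve $q$ is Lipschitz. Write $V_a(t)$ for $V_a(q(t))$, and likewise for $\phi_a$. We show by induction that $d(q(t),M_a)\to0$, exponentially in case 2). Assume this for $a-1$, where $a\in\overline{1,l}$, and put
\begin{equation*}
\rho(t)=e^{-t}+\bar\delta(t)+\sup_{\tau\ge t}d(q(\tau),M_{a-1}).
\end{equation*}
By continuity, $q(t)$ approaches a single component of $M_{a-1}$. Each $V_b$ with $b<a$ is constant on that component. So for large $t$ it varies by at most $C\rho(t)$ on $[t,\infty)$.

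Integrate \eqref{eq:w1} over $[t,t']$, where $t\le t'\le t+1$. The change in $W$ and the error due to $\delta$ together contribute at most $C\epsilon^{-s}\rho(t)$. The choice $\epsilon=\rho(t)^{1/(s+1)}$ gives, for large $t$,
\begin{equation}
\label{eq:window}
V_a(t')-V_a(t)+c\int_t^{t'}\phi_a\le h(t),
\end{equation}
where $h=C\rho^{1/(s+1)}\to0$.

Suppose that $V_a(t)$ does not converge. The set $V_a(M_a)$ is finite. Choose an interval $[\lambda_1,\lambda_2]$, $\lambda_1<\lambda_2$, that avoids this set and lies strictly between the lower and upper limits of $V_a(t)$. Let $\lambda$ be its midpoint. If $t$ is large and $V_a(t)\in[\lambda_1,\lambda_2]$, then $\phi_a(t)$ is bounded away from zero by \eqref{eq:eb1}. The same holds for $\int_t^{t+1}\phi_a$, because $\phi_a(t)$ is Lipschitz. Hence $V_a(t+1)\le V_a(t)$ by \eqref{eq:window}. If $t$ is large and $V_a(t)<\lambda_1$, then $V_a(t+1)\le\lambda_1+h(t)\le\lambda$. Thus, for large $t$, the inequality $V_a(t)\le\lambda$ implies $V_a(t+1)\le\lambda$. By \eqref{eq:window} the upper limit is at most $\lambda$, a contradiction.

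So $V_a(t)$ has a limit $v_a$. Then \eqref{eq:window} gives $\int_t^{t+1}\phi_a\to0$, hence $\phi_a(t)\to0$. By \eqref{eq:eb1}, $d(q(t),M_a)\to0$. The component approached is one on which $V_a=v_a$.

In case 2), $h$ decays exponentially. Sum \eqref{eq:window} over consecutive unit intervals and apply \eqref{eq:eb2}. The function $\Phi(t)=\int_t^\infty\phi_a$ is finite and satisfies, for large $t$,
\begin{equation*}
\Phi(t)\le C\phi_a(t)+Ce^{-ct}=-C\dot\Phi(t)+Ce^{-ct}.
\end{equation*}
By Gronwall's inequality, $\Phi$ decays exponentially. Since $\phi_a(t)$ is nonnegative and Lipschitz, $\phi_a(t)^2\le C\Phi(t)$. Now \eqref{eq:eb1} shows that $d(q(t),M_a)$ decays exponentially, which completes the induction.

Assertion 1) follows from Lemma~\ref{lem:M}. For 2), define $\rho$ and $h$ with $a=l+1$ and integrate \eqref{eq:w2} in the same way. This gives $\int_t^{t+1}\|\dot q\|\le h(t)$, and summation finishes the proof.
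\end{proof}

The theorem also applies to moving targets of the kind considered in \cite{An2019}.

\begin{corollary}
Let $p(t)$ be a $C^1$ target with $\dot p$ bounded and integrable, and with limit $p^\infty$. In an admissible law, replace $k_ae_a$ by $\dot p_a+k_a(p_a(t)-f_a)$. If $(f,p^\infty)$ is nondegenerate, then along every Krasovskii solution $f(q(t))$ converges to the value of $f$ at a configuration that is lexicographically critical for $p^\infty$.
\end{corollary}
\begin{proof}
The law differs from the one for $p^\infty$ by at most $\delta(t)=C(\|\dot p(t)\|+\|p(t)-p^\infty\|)$, uniformly on $Q$.
\end{proof}

\section{Stability}
\label{sec:stab}

As in \cite{An2019}, an equilibrium is \emph{semistable} if it is Lyapunov stable and every trajectory starting near it converges to a Lyapunov stable equilibrium.

\begin{theorem}
\label{thm:stab}
Let $(f,p)$ be nondegenerate and let $u$ be a smooth admissible law. Its equilibria are the points of $M_l$. The local lexicographic minimizers are semistable, and all other equilibria are unstable. The initial configurations whose trajectories converge to a local lexicographic minimizer form an open set of full measure.
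\end{theorem}
\begin{proof}
The columns of $N_{a-1}$ are tangent to $M_{a-1}$ by Lemma~\ref{lem:M}, and $N_{a-1}\ge c\Pi_{a-1}$. Hence
\begin{equation}
\label{eq:range}
\Ran(A_a(q))=T_qM_{a-1}\quad\text{for }q\in M_{a-1}.
\end{equation}
By \eqref{eq:A} and induction, $u_1,\dots,u_a$ vanish on $M_a$. So $M_l$ consists of equilibria. There are no others, by Theorem~\ref{thm:conv}.

Fix $q^*\in M_l$, put $T_a=T_{q^*}M_a$, and let $v\in T_{a-1}$. We compute $\mathsf{D}u_b(q^*)v$ for each $b$. For $b<a$ it is zero. On $M_{a-1}$, the vector $u_a$ is $-A_a$ applied to the gradient of $V_a|_{M_{a-1}}$, so $\mathsf{D}u_a(q^*)v=-A_aS_av$.

Let $b>a$, and let $A'$ be the derivative of $A_b$ at $q^*$ along $v$. For a fixed $w\in\Nul(A_b(q^*))$, the function $w^TA_bw$ is nonnegative and vanishes at $q^*$. Thus $w^TA'w=0$. By polarization, $A'$ maps $\Nul(A_b(q^*))$ into $\Ran(A_b(q^*))$. The bracket in \eqref{eq:A} for $u_b$ has the value $\nabla V_b(q^*)\in\Nul(A_b(q^*))$. The product rule and \eqref{eq:range} now give $\mathsf{D}u_b(q^*)v\in T_{b-1}\subset T_a$. Altogether,
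\begin{equation*}
\mathsf{D}u(q^*)v+A_aS_av\in T_a\quad\text{for }v\in T_{a-1}.
\end{equation*}

So $\mathsf{D}u(q^*)$ is block triangular for the flag $T_0\supset\dots\supset T_l$, and it vanishes on $T_l$. On $T_{a-1}$, the operator $A_a$ is positive definite, and $A_aS_a$ is similar to $A_a^{1/2}S_aA_a^{1/2}$. Hence $A_aS_a$ is diagonalizable, has null space $T_a$, and has the inertia of $S_a$. It follows that $\mathsf{D}u(q^*)$ has $n-\dim T_l$ nonzero real eigenvalues. They are all negative exactly when all $S_a(q^*)\ge0$. By Lemma~\ref{lem:M}, this says that $q^*$ is a local lexicographic minimizer.

By (F2) and (F3), the minimizers are stable and the other equilibria are unstable. The nullity of each $S_a$ is locally constant on $M_l$, and therefore so is its inertia. The minimizers thus form a union of components of $M_l$. Together with Theorem~\ref{thm:conv}, this shows that they are semistable and that their basin is open.

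Cover the remaining components by finitely many neighborhoods from (F3). A trajectory that converges to one of these components stays in one such neighborhood after some integer time. Its initial point lies in a countable union of diffeomorphic images of null sets.
\end{proof}

\section{Revolute Trees}
\label{sec:trees}

A revolute tree has bodies $0,\dots,n$, where body $0$ is the ground. Joint $j$ connects body $j$ to a parent $j^-<j$. The poses $X_j\in\SE$ satisfy $X_0=I$ and
\begin{equation}
\label{eq:joint}
X_j=X_{j^-}\,g_j\,Z(q_j)\,h_j,
\end{equation}
where $Z$ is the rotation about the third coordinate axis and $g_j,h_j\in\SE$ describe the link geometry.

There are finitely many \emph{markers}. Marker $i$ is fixed at a point $c_i\in\R^3$ of a moving body. It has a level in $\overline{1,l}$, a position $x_i$ in space, a target $\hat x_i\in\R^3$, and an error $\varepsilon_i=\hat x_i-x_i$. The vectors $f_a$ and $p_a$ stack the positions and targets of the markers of level $a$. For example, three markers on one body ask for the pose that best fits their three targets. We fix the tree and the body and level of each marker. The \emph{parameters} are all $g_j,h_j,c_i,\hat x_i$.

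\begin{theorem}
\label{thm:main}
Outside a closed null set of parameters, $(f,p)$ is nondegenerate. For these parameters, and for all positive gains and damping constants:
\begin{enumerate}
\item Every Krasovskii solution of every admissible law, including the classical laws, has finite length and converges exponentially to a lexicographically critical configuration.
\item For every smooth admissible law, including those with $N_a=\Pi_a$ or \eqref{eq:blend}, the stable equilibria are exactly the local lexicographic minimizers. The trajectory converges to one of them from an open set of initial configurations of full measure.
\end{enumerate}
\end{theorem}

The proof treats the errors as forces. At a critical configuration, the joints that transmit a nonzero wrench become locked. The other joints divide the tree into parts with independent parameters, and they retain their maximal rank. We now set up this decomposition.

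Twists are expressed in the ground frame, and wrenches are linear forms on twists. We write $\xi x$ for the velocity of the point $x$ under the twist $\xi$. By \eqref{eq:joint}, the twists of bodies $j$ and $j^-$ differ by $\dot q_j\zeta_j$. Here $\zeta_j$ is the unit rotation about the third axis of the frame $H_j=X_{j^-}g_j$.

A \emph{cluster} $B$ is a connected set of bodies. It is \emph{floating} if $0\notin B$. Its state space $Q_B$ consists of the poses of its bodies and the angles of its internal joints, subject to \eqref{eq:joint} for those joints and to $X_0=I$ if $0\in B$. An \emph{$a$-marker} is a marker of level at most $a$. For a floating $B$ and $z\in Q_B$, let $\tw_a(z)$ be the space of twists that keep all $a$-markers of $B$ at rest. Let $s_a(B)=6,3,1,0$ according as $B$ has no, one, two, or more $a$-markers. If $0\in B$, put $\tw_a(z)=\{0\}$ and $s_a(B)=0$. Always $\dim\tw_a(z)\ge s_a(B)$, and we say that $z$ is in \emph{general position} at level $a$ if equality holds. For a floating cluster, this fails exactly when there are two $a$-markers and they coincide, or there are more and they are collinear.

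A \emph{pattern} of depth $0$ is a single body $B$, and we associate with it the set $R_B=Q_B$. A pattern of depth $a\ge1$ on a cluster $\mathcal C$ is a partition of $\mathcal C$ into clusters $B$, called blocks, with a pattern of depth $a-1$ on each. Given the sets $R_B$ of the blocks, put
\begin{equation*}
Y_{\mathcal C}=\{z\in Q_{\mathcal C}\mid z_B\in R_B\text{ for every block }B\}.
\end{equation*}
The $\nu$ joints between different blocks are the \emph{cut joints}. The set $Y_{\mathcal C}$ is the preimage of $(g_j)_j$ under the closure map
\begin{equation}
\label{eq:closure}
\big(X_{j^-}^{-1}X_jh_j^{-1}Z(-q_j)\big)_j:\ \prod_BR_B\times\T^\nu\to\SE^\nu,
\end{equation}
where $j$ runs over the cut joints. We require:

\emph{(G1)} $(g_j)_j$ is a regular value of \eqref{eq:closure}.

Let $V_a^{\mathcal C}$ be the part of $V_a$ that comes from the markers on $\mathcal C$. Under (G1), each critical point of $V_a^{\mathcal C}|_{Y_{\mathcal C}}$ has unique Lagrange multipliers, which we identify with one wrench $W_j$ for each cut joint. Define $R_{\mathcal C}$ as the set of critical points at which every $W_j$ is nonzero. This set depends on the pattern. We also require:

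\emph{(G2)} $R_{\mathcal C}$ is a submanifold, and each $z\in R_{\mathcal C}$ is in general position at level $a$. Both $T_zR_{\mathcal C}$ and the null space of the Hessian of $V_a^{\mathcal C}|_{Y_{\mathcal C}}$ at $z$ consist of the rigid motions of $\mathcal C$ with twists in $\tw_a(z)$.

At depth $0$, general position and the description of the tangent space hold trivially. We allow depth $l+1$, with no markers of that level.

\begin{lemma}
\label{lem:generic}
For almost all parameters, (G1) and (G2) hold for every pattern of depth $1,\dots,l+1$.
\end{lemma}
\begin{proof}
There are finitely many patterns, and we use induction on the depth $a$. Fix a pattern on $\mathcal C$. Call its $(a-1)$-markers \emph{old} and its markers of level $a$ \emph{new}. Below, $i$ runs over the new markers and $j$ over the cut joints.

\emph{Step 1: Parameters.}
The sets $R_B$ depend only on the parameters of the old markers and of the joints inside the blocks. Fix these so that the induction hypothesis holds. Moving all old targets of a floating block by $\gamma_B\in\SE$ preserves that hypothesis and replaces $R_B$ by $\gamma_BR_B$. Put $\gamma_B=I$ if $0\in B$. For fixed $(\gamma_B)$, this operation is a diffeomorphism of the parameter space. All sets under consideration are semialgebraic, hence measurable. By Fubini's theorem, it suffices to prove (G1) and (G2) for almost every
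\begin{equation*}
\theta=\big((\gamma_B),(g_j,h_j),(c_i,\hat x_i)\big).
\end{equation*}
Let $\Theta$ be the manifold of these $\theta$. The map \eqref{eq:closure} does not depend on the $g_j$, so (G1) holds almost everywhere by Sard's theorem.

The pairs $(\theta,z)$ with $z\in Y_{\mathcal C}$ form a manifold. It has the following free coordinates: the points $\gamma_B^{-1}z_B\in R_B$, the motions $\gamma_B$, the positions $x_i$, the errors $\varepsilon_i$, and the pairs $(H_j,q_j)$. Indeed, these determine the poses, then $g_j$ and $h_j$ by \eqref{eq:joint}, and finally $c_i$ and $\hat x_i$. Let $\mathcal P$ be the manifold of the first three groups of coordinates. It determines the positions of all $a$-markers. With $\nu_1$ floating blocks, $\nu_2$ new markers, and $\Sigma=\sum_Bs_{a-1}(B)$,
\begin{equation*}
\dim\mathcal P=\Sigma+6\nu_1+3\nu_2,\quad\dim\Theta=6\nu_1+12\nu+6\nu_2.
\end{equation*}

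\emph{Step 2: The Lagrange equations.}
By (G2) for the blocks, the Lagrange equations are
\begin{gather}
\langle W_j,\zeta_j\rangle=0\quad\text{for all }j,\label{eq:torque}\\
\sum_i\langle\varepsilon_i,\xi_{B(i)}x_i\rangle+\sum_j\langle W_j,\xi_{B(j)}-\xi_{B(j^-)}\rangle=0\label{eq:balance}
\end{gather}
for all choices of $\xi_B\in\tw_{a-1}(z_B)$. Here $B(\cdot)$ is the block that contains the given marker or body. Let $\Lambda$ be the set of solutions $(\theta,z,W)$ with all $W_j\ne0$.

Over a point of $\mathcal P$, \eqref{eq:balance} is a system of $\Sigma$ linear equations in $(\varepsilon,W)$. It does not involve the $H_j$. Its left side vanishes identically in $(\varepsilon,W)$ exactly when all $\xi_B$ equal one element of $\tw_a(z)$. So its rank is $\Sigma-s$, where $s=\dim\tw_a(z)$.

Consider \eqref{eq:torque} as an equation for $H_j$, with $W_j\ne0$ fixed. Its derivative along a twist $\xi$ is $\langle W_j,[\xi,\zeta_j]\rangle$. These brackets span the rotations about, and the translations along, the first two axes of $H_j$. A solution is therefore regular unless $W_j$ is a pure force acting along the joint axis. We then call the joint \emph{axial}. The regular solutions $H_j$ form a manifold of dimension $5$. The axial ones have their axis prescribed by $W_j$, so they form a set of dimension at most $2$.

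Take a semialgebraic subset of $\mathcal P$ of codimension $\tau$ on which $s$ is constant. The part of $\Lambda$ over it has dimension at most
\begin{multline}
\label{eq:count}
(\dim\mathcal P-\tau)+(3\nu_2+6\nu-\Sigma+s)+6\nu\\
=\dim\Theta+s-\tau.
\end{multline}
For the solutions with an axial joint, the bound is smaller by $3$.

\emph{Step 3: Floating clusters with few markers.}
Suppose that $\mathcal C$ is floating and has at most one $a$-marker. One side of each cut joint $j$ then has no $a$-marker. In \eqref{eq:balance}, give all blocks on that side one arbitrary twist, and give the others zero. This shows $W_j=0$. Hence $R_{\mathcal C}$ is empty unless there is a single block. In that case, if there is no new marker, then $R_{\mathcal C}=Y_{\mathcal C}$ is the set of that block. If there is one, then $x_i:Y_{\mathcal C}\to\R^3$ is a submersion and $R_{\mathcal C}=\{x_i=\hat x_i\}$. In all these cases (G2) holds, and we exclude them from now on. Thus $s_a(\mathcal C)\le1$.

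Suppose that $\mathcal C$ is floating and has exactly two $a$-markers, and take a point of $\Lambda$. The left side of \eqref{eq:balance}, as a linear form in arbitrary twists $\xi_B$, vanishes whenever the old markers are at rest. So we can add forces at the old markers that make it vanish identically. Taking all $\xi_B$ equal shows that the forces at the two markers have zero total wrench. Some line therefore contains both markers and is parallel to both forces. It also contains the targets of the new markers.

Rotate $z$ and the $W_j$ about this line. By (G2), the old markers are locally constant on each $\gamma_BR_B$, and the generator of the rotation is tangent to $\gamma_BR_B$ near $z_B$. Small rotations thus give a curve in $\Lambda$ with the same $\theta$ and the same marker positions.

\emph{Step 4: Exceptional solutions.}
Let $\Lambda^\circ$ be the part of $\Lambda$ that is in general position and has no axial joint. We show that the rest of $\Lambda$ projects to a null subset of $\Theta$.

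In general position $s\le1$, so the solutions with an axial joint have dimension at most $\dim\Theta-2$.

General position can fail only if $\mathcal C$ is floating. On $\mathcal P$, the blocks and the new markers then move independently, and the old markers of each block are in general position. Suppose that there are at least three $a$-markers. If all are collinear, each block has at most two old markers. Either one block has two, and a third marker must lie on their line, or all markers move independently. In both cases $\tau\ge2$, while $s=1$ unless all markers coincide. If all coincide, each block has at most one old marker, so $\tau\ge6$ and $s=3$. In each case \eqref{eq:count} is less than $\dim\Theta$.

If there are exactly two $a$-markers and they coincide, then $\tau=s=3$, and \eqref{eq:count} equals $\dim\Theta$. By Step 3, every nonempty fiber of this part over $\Theta$ contains a curve. Its projection is null by (F4).

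\emph{Step 5: The Hessian.}
On $\Lambda^\circ$ the number $s=s_a(\mathcal C)$ is constant. The solutions of \eqref{eq:balance} form a vector bundle over an open subset of $\mathcal P$, and \eqref{eq:torque} is regular in the $H_j$. Hence $\Lambda^\circ$ is a manifold of dimension $\dim\Theta+s$, and its codimension in the space of all $(\theta,z,W)$ is $\Sigma-s+\nu$. By Step 2, the derivative of the equations has at least this rank. Its null space is therefore the tangent space of $\Lambda^\circ$.

Almost every $\theta$ satisfies (G1), avoids the null set of Step 4, and is a regular value of $\Lambda^\circ\to\Theta$. For such a $\theta$, the Lagrange equations linearized in $(z,W)$ have a solution space of dimension $s$. By (G1), this space is isomorphic to the null space of the Hessian of $V_a^{\mathcal C}|_{Y_{\mathcal C}}$. If $s=0$, the critical point is nondegenerate and isolated. If $s=1$, then by (F1) the critical set is locally the curve of Step 3, whose twist spans $\tw_a(z)$. This proves (G2).
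\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The exceptional set of Lemma~\ref{lem:generic} is semialgebraic, so its closure is null. Fix parameters outside it. We prove by induction that levels $1,\dots,a$ are nondegenerate and that $M_a$ has the following form. Near each of its points, $M_a$ equals
\begin{equation}
\label{eq:local}
\{z\in Q\mid z_B\in R_B\text{ for all }B\}
\end{equation}
for some partition of the whole tree into clusters $B$ with patterns of depth $a$. For $a=0$, take the single bodies.

Let $q\in M_a$, and let $Y$ be the set \eqref{eq:local} that represents $M_{a-1}$ near $q$. By (G1), equations \eqref{eq:torque} and \eqref{eq:balance} hold at $q$ for unique wrenches. Merge the blocks across all cut joints with $W_j\ne0$. Call the resulting clusters $\mathcal C$, and let $F$ be the set of the remaining cut joints. Each $\mathcal C$ inherits a pattern of depth $a$. Since $W_j=0$ for $j\in F$, the equations split into those of the separate clusters. So the state of each $\mathcal C$ lies in $R_{\mathcal C}$. Put
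\begin{equation*}
\mathcal Z=\prod_{\mathcal C}Y_{\mathcal C}\times\T^F,\qquad\mathcal Z'=\prod_{\mathcal C}R_{\mathcal C}\times\T^F.
\end{equation*}
On $\mathcal Z$, the function $V_a=\sum_{\mathcal C}V_a^{\mathcal C}$ is critical along $\mathcal Z'$. By (G2), its Hessian $H$ at $q$ has null space $T_q\mathcal Z'$.

The manifold $Y$ is a level set in $\mathcal Z$ of the closure map for the joints in $F$. By (G1) at depth $a+1$, this map is a submersion at $q$ even when restricted to $\mathcal Z'$. Hence $T_qY+T_q\mathcal Z'=T_q\mathcal Z$. The form of $S_a(q)$ is the restriction of $H$ to $T_qY$. A vector in $\Nul(S_a(q))$ is $H$-orthogonal to both summands, and so it lies in $T_q\mathcal Z'$. Therefore
\begin{equation*}
\Nul(S_a(q))=T_qY\cap T_q\mathcal Z'=K_{a,F}(q).
\end{equation*}
The last equality holds by (G2): both spaces consist of the velocities that move each cluster rigidly and keep all $a$-markers at rest.

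This space has dimension $\sum_{\mathcal C}s_a(\mathcal C)-5|F|$, and there are $|F|$ floating clusters. Thus
\begin{equation*}
\rank(J_{1:a}(q)E_F)=\sum_{\mathcal C\text{ floating}}\big(6-s_a(\mathcal C)\big).
\end{equation*}
The right side bounds the rank at every configuration. Indeed, the joints in $F$ fix the grounded cluster and move each floating cluster rigidly, and $\dim\tw_a\ge s_a(\mathcal C)$ everywhere. So the rank at $q$ is $r_{a,F}$, and $K_{a,F}(q)\subset D_a(q)$. This proves \eqref{eq:nd}.

Finally, $Y\cap\mathcal Z'$ is a submanifold of critical points of $V_a|_Y$ with tangent space $\Nul(S_a(q))$. By (F1), it equals $M_a$ near $q$. It has the form \eqref{eq:local}, so the induction is complete. Assertions 1) and 2) follow from Theorems~\ref{thm:conv} and~\ref{thm:stab}.
\end{proof}

\begin{remark}
The posture task $f_{l+1}=(\cos q_j,\sin q_j)_{j}$ may be appended at the lowest priority. For almost every target in $\R^{2n}$, the function $V_{l+1}$ is Morse on $M_l$ \cite[Theorem 6.6]{Milnor1963}, so the extended hierarchy is nondegenerate.
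\end{remark}

\begin{remark}
The sums that define $D_a$ and $\Pi_a$ may be restricted to the sets $F$ that occur in the last proof, and all arguments remain valid. By the first argument of Step 3, every leaf of a cluster with more than one body carries a marker or is the ground. The complement of $F$ is thus a union of paths between such bodies. If $k$ bodies carry markers, these paths are made of at most $2k-1$ segments of the tree. So $2^{2k-1}$ terms suffice in \eqref{eq:Pi}, whatever the number of joints.
\end{remark}

\section{Priority Inversion}
\label{sec:inv}

We now show that the last assertion of Theorem~\ref{thm:stab} can fail for classical laws. Near a saddle of $V_1$, the primary velocity is proportional to the distance from the saddle. The projected secondary velocity need not tend to zero, and it can suppress the only direction of escape.

Let $l=2$ and $n=m_1+1$. Let $q^*$ be a critical point of $V_1$ with Hessian $H$, and put $K=\Nul(J_1(q^*))$. Consider the following conditions at $q^*$.

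\emph{(I1)} $e_1\ne0$ and $\dim K=2$.

\emph{(I2)} $dV_2$ does not vanish on $K$. The form $H$ is negative definite on the line $K_0=K\cap\Nul(dV_2)$ and positive definite on the $H$-orthogonal complement $Y$ of $K_0$.

\emph{(I3)} Let $G:Y\to Y$ be $A_1H$ followed by the projection along $K_0$. The smallest eigenvalue of $G$ is simple, and its eigenvector is not $H$-orthogonal to $K$.

The proof below shows that the eigenvalues of $G$ are real and positive. The conditions do not depend on the gains.

\begin{theorem}
\label{thm:inv}
Let $u$ be a classical law, and assume (I1)--(I3). For all $k_1,k_2>0$, there is a nonempty open set of initial configurations from which the Krasovskii solution is unique, is smooth, and converges to $q^*$. The point $q^*$ is not a local minimizer of $V_1$. The conditions persist, at a nearby critical point, under $C^2$-small changes of $f$ and small changes of $p$.
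\end{theorem}
\begin{proof}
By (I2), $q^*$ is a nondegenerate saddle, so it persists under perturbation. At the perturbed saddle, $J_1^Te_1=0$ with $e_1\ne0$, so $\rank J_1\le m_1-1$. The opposite inequality holds by semicontinuity. Thus (I1) persists, and (I2) and (I3) then persist by continuity.

Let $y\in\R^{m_1-1}$ be the component of $f_1(q)-f_1(q^*)$ in $e_1(q^*)^\perp=\Ran(J_1(q^*))$. Then $dy$ is onto at $q^*$ and has null space $K$. The form $H$ has signature $(1,1)$ on $K$. The Morse lemma with parameters gives coordinates $(y,\xi,\eta)$ centered at $q^*$ in which
\begin{equation*}
V_1=h(y)+\tfrac12(\xi^2-\eta^2).
\end{equation*}
After a hyperbolic rotation and a change of sign, $K_0$ is the $\eta$-axis, $\partial_\eta V_2(q^*)=0$, and $\partial_\xi V_2(q^*)>0$. Then $Y=\Nul(d\eta)$, and a linear change of $y$ makes the Hessian of $h$ the identity at $0$. The matrix of $G$ is now the Gram matrix of $(dy,d\xi)$ with respect to $A_1(q^*)$, so it is symmetric and positive definite. By (I3), its smallest eigenvalue has a unit eigenvector $v$ with positive last component.

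The pair $(y,V_1)$ is a chart of the task space near $f_1(q^*)$. So wherever $(\xi,\eta)\ne0$, the null space of $J_1$ is spanned by $X=\eta\partial_\xi+\xi\partial_\eta$, and $u$ is smooth. For $\xi>|\eta|$, put $\sigma=(\xi^2-\eta^2)^{1/2}$ and $z=(y,\sigma)$. The velocity $u_2$ does not change $z$. If $|\eta|\le\delta\sigma$ with $\delta\le1$, then $u_1=-A_1\nabla V_1$ gives
\begin{equation}
\label{eq:z}
\dot z=-Gz+O(\delta\|z\|+\|z\|^2).
\end{equation}

Choose $\beta>0$ so small that $\sigma\ge c\|z\|$ on the cone $\|z-\langle z,v\rangle v\|\le\beta\langle z,v\rangle$. Let $\mathcal T$ be the set of configurations with $\xi>|\eta|$ such that $z$ lies in this cone, $0<\|z\|\le\rho$, and $|\eta|\le\delta\sigma$. Fix $\delta$ small, and then $\rho$ small compared with $\delta$. By \eqref{eq:z} and the gap above the smallest eigenvalue, $\dot z$ points strictly into the cone on its boundary. Also, on $\mathcal T$,
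\begin{equation}
\label{eq:radial}
-C\|z\|\le\tfrac{d}{dt}\|z\|\le-c\|z\|.
\end{equation}

It remains to check the faces $|\eta|=\delta\sigma$. Put $\hat X=X/\|X\|$. On $\mathcal T$, $\|X\|$ is comparable to $\|z\|$, $d\eta(\hat X)\ge c$, and
\begin{equation*}
dV_2(X)=\eta\,\partial_\xi V_2(q^*)+O(\|z\|^2).
\end{equation*}
So on these faces $dV_2(\hat X)$ has the sign of $\eta$ and modulus at least $c\delta$. By \eqref{eq:A}, $u_2=-\alpha\,(dV_2(\hat X)+O(\rho))\hat X$ with $c\le\alpha\le C$. Both $u_1$ and $\dot\sigma$ are $O(\rho)$. Hence
\begin{equation*}
\tfrac{d}{dt}(|\eta|-\delta\sigma)\le-c\delta+C\rho<0.
\end{equation*}
A solution that starts in $\mathcal T$ thus cannot leave through a face. By \eqref{eq:radial}, it does not reach $q^*$ in finite time and converges to $q^*$. It stays where $u$ is smooth, so it is unique. The interior of $\mathcal T$ is nonempty.
\end{proof}

The saddle attracts an open set but not a neighborhood of itself, because $V_1$ never increases.

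\section{Examples}
\label{sec:ex}

\emph{1) A planar three-link arm.}
Take three unit links and identify the plane with $\mathbb C$. Give the position of the tip priority over the orientation $\varphi=q_1+q_2+q_3$ of the last link:
\begin{equation*}
f_1=e^{\mathrm iq_1}+e^{\mathrm i(q_1+q_2)}+e^{\mathrm i\varphi},\qquad f_2=e^{\mathrm i\varphi}.
\end{equation*}
Let $p_1=\lambda\in(0,1)$ and $p_2=e^{\mathrm i\varphi_0}$ with $\sin\varphi_0\ne0$. With $f_1=re^{\mathrm i\alpha}$,
\begin{gather*}
V_1=\tfrac12(r^2+\lambda^2)-\lambda r\cos\alpha,\\
r^2=3+2\cos q_2+2\cos q_3+2\cos(q_2+q_3).
\end{gather*}
The Jacobian $J_1$ is singular only when the links are collinear. There $r\in\{1,3\}$, and $r(q_2,q_3)$ has a nondegenerate saddle or maximum. The critical points of $V_1$ with $e_1\ne0$ are these configurations with $\alpha\in\{0,\pi\}$. Since $r-\lambda\cos\alpha>0$ there, they are nondegenerate and none is a local minimizer.

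On $f_1^{-1}(\lambda)$, $J_1$ has full rank. The wrist $\lambda-e^{\mathrm i\varphi}$ has modulus in $(0,2)$, so this set consists of two circles parametrized by $\varphi$. On each, $V_2=1-\cos(\varphi-\varphi_0)$ is Morse. Thus $(f,p)$ is nondegenerate, and its only local lexicographic minimizers are the two configurations that meet both targets. By Theorem~\ref{thm:stab}, every smooth admissible law meets both targets in the limit from almost every initial configuration. The same theorem with $l=1$ shows that the position task, run alone, succeeds from almost every initial configuration.

Now consider the folded configuration $q^*=(0,0,\pi)$. Put $\eta=q_2/2$ and $\xi=q_3-\pi+q_2/2$. Then $f_1=e^{\mathrm i(q_1+\eta)}(2\cos\eta-e^{\mathrm i\xi})$, and at $q^*$
\begin{gather*}
d\alpha=dq_1-dq_3,\qquad d\varphi=d\alpha+2\,d\xi,\\
H=\lambda\,d\alpha^2+2(1-\lambda)(d\xi^2-d\eta^2).
\end{gather*}
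Here $K=\Nul(d\alpha)$ and $dV_2=\sin\varphi_0\,d\varphi$, so (I1) and (I2) hold with $Y=\Nul(d\eta)$. In the coordinates $(\alpha,\xi)$, the matrix of $G$ is the $A_1$-Gram matrix of $(d\alpha,d\xi)$ times $\mathrm{diag}(\lambda,2-2\lambda)$. We have $\nabla\alpha=(1,0,-1)$, $\nabla\xi=(0,\frac12,1)$, and $J_1^TJ_1=\nabla\alpha\nabla\alpha^T$. The off-diagonal entry of the Gram matrix is therefore $-k_1$ if $L_1=I$, and $-k_1/(2+\mu_1^2)$ otherwise. So $G$ has distinct eigenvalues, and no eigenvector has $d\xi=0$. This is (I3).

By Theorem~\ref{thm:inv}, every classical law, with any positive gains and damping constants, sends an open set of initial configurations to $q^*$. Neither target is met there.

\emph{2) A spatial arm.}
Mount the same arm, lying in the plane $z=0$, on a further joint $q_0$ whose axis is $\{x=-1,\ z=0\}$. The first task is the tip, with target $(\lambda,0,0)$. The second is the wrist, with any target $(x',y',0)$ such that $y'\ne0$.

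At the folded configuration with $q_0=0$, we have $K=\Nul(d\alpha)\cap\Nul(dq_0)$ and $dV_2=-2y'\,d\xi$ on $K$. The form $H$ gains the term $2(1+\lambda)\,dq_0^2$, and $J_1^TJ_1$ gains $4\,dq_0^2$. So $G$ gains one decoupled eigenvalue, equal to $2k_1(1+\lambda)$ or $2k_1(1+\lambda)/(4+\mu_1^2)$. It exceeds the first diagonal entry of the planar block, which is $2k_1\lambda$ or $2k_1\lambda/(2+\mu_1^2)$, respectively. The smallest eigenvalue thus remains in the planar block, and (I1)--(I3) hold. For each classical law, priority inversion therefore occurs on an open set of the parameters of Section~\ref{sec:trees}. Assertion 2) of Theorem~\ref{thm:main} does not extend to the classical laws.

\emph{3) Degenerate tasks.}
Nondegeneracy cannot be dropped from Theorem~\ref{thm:conv}, even for trigonometric polynomials. On $\T^3$, let $b=\sin q_1+\mathrm i(\sin q_1+\sin q_2)$ and
\begin{equation*}
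f_1=|b|^2b\,e^{\mathrm iq_3},\quad p_1=0,\quad f_2=\operatorname{Re}b,\quad p_2=1.
\end{equation*}
Use the classical law with $L_a=I$ and $\kappa=0$. Near $q_1=q_2=0$, write $b=re^{\mathrm i\psi}$, so that $V_1=r^6/2$. For $r>0$, the null space of $J_1$ is spanned by $X=\partial_{q_3}-\partial_\psi$, and $u_2=(k_2+O(r))\,r\sin\psi\,X$. At $r=0$ the matrix $\mathsf{D}b\,\mathsf{D}b^T$ has first column $(1,1)$. Consequently
\begin{gather*}
\dot\psi=-(k_2+O(r))\,r\sin\psi+O(r^4),\\
\tfrac{d}{dt}\log r=-3k_1r^4\,(1+O(r+|\psi|)),\\
\tfrac{d}{dt}(\psi+q_3)=-3k_1r^4\,(1+O(r+|\psi|)).
\end{gather*}
For small $\psi_0$ and then small $r_0$, the set $\{0<r\le r_0,\ |\psi|\le\psi_0\}$ is forward invariant. On it, $r\to0$ and $d(\psi+q_3)/d\log r\ge\frac12$. Hence $q_3\to-\infty$, and the third joint turns forever.

\section{Conclusion}
\label{sec:end}

For almost every spatial revolute tree with point-position tasks and almost every constant target, the classical laws of Definition~\ref{def:law} converge from every initial configuration, whether or not the tasks conflict. Strict priority of velocities does not by itself protect the primary task in the limit. The smooth matrices \eqref{eq:Pi} keep strict priority, and for the same generic data they give convergence to a local lexicographic minimizer from almost every initial configuration.

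The optimality is local. For special geometries, such as exactly intersecting axes, nondegeneracy must be checked separately. We have not treated joint limits, discrete time, the configuration-dependent damping of \cite{An2019}, or the solution called $\boldsymbol\pi_2$ there.

\end{document}
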